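# Limits of Learning Minimax Q Functions From Replay Memory in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Experience replay trains a Q function on stored transitions and ignores the order in which they arrived. We show that this loses essential information when the memory is filled against an adaptive opponent who knows the game. Consider a finite two-player zero-sum Markov game (TZMG) with $S$ states and horizon $H=1/(1-\gamma)$, and a learner with unlimited computation that sees only the unordered memory. Suppose that it reads both players' policies from one Q table that is an exact backup on deterministic transitions. For $\varepsilon$ below a constant, the number of samples per state and joint action that is necessary and sufficient for an $\varepsilon$-Nash equilibrium is $H^3/\varepsilon^2+\min\{H^{5/2}\sqrt S/\varepsilon,\,H^5/\varepsilon^2\}$, up to logarithms. With the order available, it is $H^3/\varepsilon^2$. We also determine the minimax cost of solving the Bellman minimax equation to a residual below a constant times $1/H$. That result needs no restriction on the table, and losing the order costs a factor of up to $H$. Bernstein-type pessimism does not restore the optimal rate. The new lower bounds hold on a single trajectory, with two actions per player, uniform exploration by the learner, and no falsified transitions. They rest on a stopping rule under which two different priors produce almost identically distributed memories.**

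***Index Terms*—Adaptive data collection, experience replay, Markov game, minimax lower bound, Nash equilibrium, optional stopping, zero sum.**

## I. Introduction

A two-player zero-sum Markov game (TZMG) is solved by a single Q function, the fixed point of the Bellman minimax equation [1]. Minimax-Q learning estimates this function from play [2]. Deep reinforcement learning adds experience replay, which stores transitions and trains on random draws from them [3], [4].

Zhu and Zhao [5] combined these ideas in the minimax Q network (M2QN) algorithm. They introduced replay for data efficiency, filled the memory against a partner that searches for the learner's weaknesses, and gave a tabular convergence theorem. Their proof averages a replayed successor over the true transition kernel. Given the memory, however, that successor follows the empirical kernel, which the opponent has helped to shape. This raises a basic question about the design. How well can a game be solved from a memory that was filled against an adaptive opponent?

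For sample counts fixed in advance, the answer is known. Solving the empirical model of a Markov decision process (MDP) takes about $H^3/\varepsilon^2$ samples per state-action pair, which is optimal [6], [7]. Zurek and Chen [8] recently settled the logarithmic factor. For TZMGs, Zhang *et al.* [9] obtained this rate for values, and for policies under a smooth planning oracle. Their bound for a general oracle is $H^5/\varepsilon^2$. Yan *et al.* [10] attained the optimal rate from independent offline data by pessimistic value iteration.

Less is known for adaptive data. Optional stopping biases sample means [11], and adaptively chosen functions can overfit a reused sample [12]. A recent analysis of fitted Q-iteration allows fresh adaptive batches but excludes replay [13]. The closest work is that of Madhow *et al.* [14] on finite-horizon MDPs. They observed that keeping only the first $n$ samples of each pair restores independence, and conjectured that discarding data should be unnecessary. Their remedy needs to know which samples came first.

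In this article, we prove that no processing of the unordered memory can replace that knowledge. The contributions are as follows.

1. We determine, up to logarithms, the minimax sample complexity of solving the Bellman minimax equation to a small residual from an unordered memory. The lower bound covers every such learner.
2. We do the same for the Nash gap, among learners that read both policies from one table that fits the deterministic transitions. On polynomially large games, the cost is $H^5/\varepsilon^2$, against $H^3/\varepsilon^2$ with the order.
3. We show that Bernstein-type corrections of the backup suffer the same loss, even when only the learner's own policy is judged.

The upper bounds adapt known techniques, and the lower bounds are the main contribution. We do not settle the case of learners that compute a separate policy for each player by arbitrary means.

Section II fixes the model. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V states the resulting sample complexities, and Section VI concludes.

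## II. Preliminary

### A. Two-Player Zero-Sum Markov Game

The game has at most $S$ states and finite action sets that may depend on the state. A triple $x=(s,a,o)$ consists of a state, an action of the maximizing own player, and an action of the opponent. It has a deterministic reward $R(x)\in[-1,1]$ and a successor distribution $P_x$. We assume $H=1/(1-\gamma)\ge4$.

For a table $Q$, let $V_Q(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. A stationary pair $(\pi,\mu)$ is an *equilibrium of $Q$* if it solves each of these matrix games. The minimax table $Q^*$ is the fixed point of
$$[\mathcal T Q](x)=R(x)+\gamma P_xV_Q .$$
Let $V^*=V_{Q^*}$, and let $(\pi^*,\mu^*)$ be an equilibrium of $Q^*$. With $V^{\pi,\mu}$ the expected discounted return, define
$$\begin{aligned}
\operatorname{res}(Q)&=\|\mathcal TQ-Q\|_\infty,\\
\operatorname{expl}(\pi)&=\max_s\big[V^*(s)-\min_{\mu'}V^{\pi,\mu'}(s)\big],\\
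\operatorname{gap}(\pi,\mu)&=\max_s\big[\max_{\pi'}V^{\pi',\mu}(s)-\min_{\mu'}V^{\pi,\mu'}(s)\big].
\end{aligned}$$
If $(\pi,\mu)$ is an equilibrium of $Q$, each policy guarantees $V_Q$ up to $H\operatorname{res}(Q)$. Hence
$$\operatorname{gap}(\pi,\mu)\le 2H\operatorname{res}(Q).\tag{1}$$

### B. Replay Memory and Replay Learners

Triples are played one after another. Each choice may depend on the past, on private randomness, and on the true game. This includes online play, restarts, and simulators.

As in [14], we give each triple $x$ an independent *tape* of i.i.d. draws from $P_x$, and its $j$th play returns the $j$th entry. The memory $\mathcal D$ is the multiset of observed transitions. It holds $N_x$ successors of $x$, with empirical distribution $\hat P_x$. We call $\mathcal D$ *$n$-covering* if $N_x\ge n$ for every $x$.

*Definition 1 (Replay Learner):* A replay learner is any possibly randomized map from the multiset $\mathcal D$ to a table $Q$ and an equilibrium $(\pi,\mu)$ of $Q$. It may know the states, actions, rewards, $\gamma$, and $n$. An *ordered learner* also sees the order of the transitions.

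Any training procedure that starts from a given memory and ignores insertion times is a replay learner, whatever its architecture, loss, or priorities. Parameters carried over from online training may remember the order and are not covered.

*Definition 2 (Consistent Table):* For a triple $x$ with deterministic transition, let $s'_x$ be its successor. The fit error is
$$\operatorname{fit}(Q)=\min_{U}\ \max_{x\text{ deterministic}}\ |Q(x)-R(x)-\gamma U(s'_x)|,$$
where $U$ ranges over all real functions of the state. A table is *consistent* if $\operatorname{fit}(Q)=0$.

The targets in [5] have the form $R+\gamma U(s')$, for any number of evaluation steps and with or without double Q-learning. A table that minimizes the squared loss for such targets is consistent. Consistency places no condition on $U$ or on the entries of random triples. Taking $U=V_Q$ shows that $\operatorname{fit}(Q)\le\operatorname{res}(Q)$.

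### C. Bellman Minimax Equation on the Memory

*Definition 3 (Backup of Width $\beta$):* A backup of width $\beta\ge0$ is a family of symmetric maps $\Phi_N:[-H,H]^N\to[-H,H]$ that are 1-Lipschitz in the maximum norm and satisfy
$$|\Phi_N(v)-\operatorname{mean}(v)|\le\beta\left(\frac{\operatorname{sd}(v)}{\sqrt N}+\frac HN\right).$$
By contraction, there is a unique table $\hat Q$ with entries in $[-H,H]$ such that
$$\hat Q(x)=R(x)+\gamma\,\Phi_{N_x}\big(\hat V(s'_1),\dots,\hat V(s'_{N_x})\big),\qquad \hat V=V_{\hat Q},\tag{2}$$
where the $s'_j$ are the stored successors of $x$.

For $\beta=0$, this is the minimax table of the empirical game. It is consistent, and it is the limit obtained by applying [5, Theorem 3] to a frozen memory.

The penalty of [10] has, up to constants and a lower order term, the form
$$\Phi_N(v)=\operatorname{mean}(v)-\max\big\{\sqrt{b/N}\,\operatorname{sd}(v),\ 2bH/N\big\},\qquad b\ge1.$$
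On either branch of the maximum, the partial derivatives are nonnegative and sum to one. After clipping to $[-H,H]$, this is therefore a backup of width $2b$. The same holds with the optimistic sign.

Throughout, $c$ and $C$ denote positive absolute constants that may change between lines, and
$$\sigma=\sqrt{H^3/n},\qquad \kappa=\min\{1,\sqrt{S/n}\}.$$

## III. Upper Bounds for Learning From Memory

### A. Total Variance Bound

The first lemma is a one-sided form of the total variance argument of [6]. For a stationary pair $\omega$, write $\omega f(s)$ for the mean of $f(s,a,o)$ under $\omega$.

*Lemma 1:* Let $P'$ be a kernel, let $\|U\|_\infty\le H$, and let $b(x)=\eta\operatorname{sd}_{P'_x}(U)+\zeta$ with $\eta,\zeta\ge0$. Suppose that
$$U\le\omega(R+\gamma P'U+b)\quad\text{or}\quad U\ge\omega(R+\gamma P'U-b).$$
Then, along the chain generated by $\omega$ and $P'$ from any state,
$$B:=\mathbb E\sum_{t\ge0}\gamma^tb(x_t)\le C\big(\eta H^{3/2}+\eta^2H^2+H\zeta\big).$$

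*Proof:* Put $Y=H+U$ in the first case and $Y=H-U$ in the second. Then $0\le Y\le2H$ and $Y\le\gamma\,\omega P'Y+2+\omega b$. It follows that
$$Y^2-\gamma^2(\omega P'Y)^2\le4H(2+\omega b).$$
By Jensen's inequality,
$$\gamma^2\,\omega\operatorname{Var}_{P'}(U)\le\gamma\,\omega P'(Y^2)-Y^2+4H(2+\omega b).$$
The first two terms on the right telescope in the discounted sum, so
$$\gamma^2\,\mathbb E\sum_t\gamma^t\operatorname{Var}_{P'_{x_t}}(U)\le8H^2+4HB.$$
The Cauchy–Schwarz inequality gives $B\le(\eta/\gamma)\sqrt{H(8H^2+4HB)}+H\zeta$. Solving for $B$ proves the claim. ∎

### B. Unordered Memory

*Theorem 1:* Let $\hat Q$ solve (2), and let $(\hat\pi,\hat\mu)$ be any equilibrium of $\hat Q$. Fix $M\ge n$ and $\delta\in(0,1)$. Put $L=\log(4M/\delta)$ and $\Lambda=\beta+L$, and assume $n\ge C\Lambda^2H^2$. For every game and collection process, with probability at least $1-\delta$, the following bounds hold whenever $\mathcal D$ is $n$-covering and $|\mathcal D|\le M$:
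$$\begin{aligned}
\|\hat V-V^*\|_\infty&\le C\Lambda\sigma,\\
\operatorname{res}(\hat Q)&\le C\Lambda\big(H/\sqrt n+\sigma\kappa\big),\\
\operatorname{gap}(\hat\pi,\hat\mu)&\le C\Lambda\sigma(1+H\kappa).
\end{aligned}$$

*Proof:* We may assume that there are at most $M$ triples. A union bound over triples and tape prefixes of length between $n$ and $M$ gives, with probability at least $1-\delta$,
$$\begin{aligned}
|(\hat P_x-P_x)V^*|&\le C\big(\operatorname{sd}_{P_x}(V^*)\sqrt{L/n}+HL/n\big),\\
|\operatorname{sd}_{\hat P_x}(V^*)-\operatorname{sd}_{P_x}(V^*)|&\le CH\sqrt{L/n},\\
\|\hat P_x-P_x\|_1&\le2\kappa+C\sqrt{L/n}.
\end{aligned}\tag{3}$$
The first line is Bernstein's inequality. The second is the concentration of the sample standard deviation [15, Theorem 10]. The third is McDiarmid's inequality, since the mean $\ell_1$ error from $N$ samples is at most $\sqrt{S/N}$.

We use empirical variances for the value and true variances for the policy, as in [8]. Let $W=\hat V-V^*$ and $w=\|W\|_\infty$. By (3) and Definition 3, both $|\hat Q-Q^*-\gamma\hat PW|$ and $|Q^*-R-\gamma\hat PV^*|$ are at most
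$$b=\frac{C\Lambda}{\sqrt n}\operatorname{sd}_{\hat P}(V^*)+\frac{C\Lambda H}{n}+\frac{\beta w}{\sqrt n}.$$
For $\omega=(\hat\pi,\mu^*)$, we have $\hat V\le\omega\hat Q$ and $V^*\ge\omega Q^*$. Thus
$$W\le\omega(\gamma\hat PW+b),\qquad V^*\ge\omega(R+\gamma\hat PV^*-b).$$
Iterating the first inequality and applying Lemma 1 to the second bounds $W$ from above. The pair $(\pi^*,\hat\mu)$ bounds it from below in the same way. Therefore
$$w\le C\big(\Lambda\sigma+\Lambda^2H^2/n+\beta Hw/\sqrt n\big),$$
and the assumption on $n$ gives $w\le C\Lambda\sigma$.

Next, split $(\hat P-P)\hat V=(\hat P-P)V^*+(\hat P-P)W$. Standard deviations of $\hat V$ and $V^*$ differ by at most $w$, so (3) yields
$$|\hat Q-R-\gamma P\hat V|\le b':=\frac{C\Lambda}{\sqrt n}\operatorname{sd}_P(\hat V)+C\left(\frac{\Lambda^2H}{n}+\frac{\Lambda w}{\sqrt n}+\kappa w\right).\tag{4}$$
This implies the residual bound.

For any stationary $\mu'$, the pair $\omega=(\hat\pi,\mu')$ satisfies $\hat V\le\omega(R+\gamma P\hat V+b')$. Lemma 1 then gives
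$$\hat V-V^{\hat\pi,\mu'}\le C\Lambda\sigma(1+H\kappa).$$
The same argument bounds $V^{\pi',\hat\mu}-\hat V$ for any stationary $\pi'$. Best responses may be taken stationary, which completes the proof. ∎

### C. Ordered Memory

The terms involving $\kappa$ disappear under the truncation of [14]. The proof uses the absorbing-state device of [7].

*Theorem 2:* Let the game have $X$ triples, put $L=\log(4nX/\delta)$, and assume $n\ge H^2L$. Let $\hat Q$ solve (2) with $\beta=0$, using only the first $n$ successors of each triple. For every collection process, with probability at least $1-\delta$, whenever $\mathcal D$ is $n$-covering,
$$\operatorname{res}(\hat Q)\le CH\sqrt{L/n},\qquad\operatorname{gap}(\hat\pi,\hat\mu)\le C\sigma\sqrt L$$
for every equilibrium $(\hat\pi,\hat\mu)$ of $\hat Q$.

*Proof:* Here $\hat P$ is computed from tape prefixes of fixed length. For a state $s$ and $u\in[-H,H]$, let $V^{s,u}$ be the fixed point of empirical value iteration with entry $s$ frozen at $u$. It is independent of the tapes at $s$, is 1-Lipschitz in $u$, and equals $\hat V$ when $u=\hat V(s)$.

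Bernstein's inequality on a grid of values $u$ with spacing $H/n$ gives, for all $x$,
$$|(\hat P_x-P_x)\hat V|\le C\big(\operatorname{sd}_{P_x}(\hat V)\sqrt{L/n}+HL/n\big).$$
Use this in place of (4), and conclude as in Theorem 1. ∎

## IV. Lower Bounds for Replay Learners

We build a game with many hidden values and a hub that leads to them. The hub slightly favors either the high values or the low ones, and the learner must discover which. Normally, the direction would appear as a correlation between hub counts and estimated values. The opponent cancels this correlation by choosing when to stop sampling each value.

Throughout this section, put $\ell=\log n$ and assume
$$n\ge H^3,\qquad H\kappa\ge C_1\ell^{3/2},\tag{5}$$
where $C_1$ is a sufficiently large absolute constant. The second condition excludes only the range in which Theorems 1 and 2 agree up to logarithms.

### A. A Stopping Rule That Hides the Prior

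For $\phi\in[-1,1]$, let
$$q(\phi)=\frac{1-\phi/(4H)}{H-1}.$$
Let $B_N(j;\phi)$ be the probability of $j$ successes in $N$ Bernoulli trials with parameter $q(\phi)$.

Consider a sampler who knows $\phi$, observes $n$ trials, and then decides whether to run $n$ more. It reports only the number of trials $N\in\{n,2n\}$ and the total number of successes $F$. Let $\nu$ be the law of $(N,F)$ when $\phi$ has the uniform density $f_0=1/2$ and the decision is a fair coin flip.

*Lemma 2:* There is an absolute constant $c_2>0$ with the following property. Let $\phi$ have a continuous density $f$ on $[-1,1]$ such that
$$|f/f_0-1|\le\rho:=c_2\sigma/\sqrt\ell.$$
Then some stopping rule makes the law of $(N,F)$ lie within total variation distance $2n^{-2}$ of $\nu$.

The proof integrates by parts against the score, the device familiar from the van Trees inequality [16].

*Proof:* Define
$$G(\phi)=2\int_{-1}^{\phi}(f-f_0),\qquad \xi(\phi,j)=\partial_\phi\log B_n(j;\phi).$$
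Note that $G(\pm1)=0$. After $j$ successes in the first $n$ trials, stop with probability
$$\alpha(\phi,j)=\frac{f_0/2+G'(\phi)+G(\phi)\xi(\phi,j)}{f(\phi)}.\tag{6}$$
We first compute with this formula as a signed weight, and clip it to $[0,1]$ afterward. All integrals are over $\phi$.

Since $(G'+G\xi)B_n=\partial_\phi(GB_n)$, the mass of the outcome $(n,j)$ is
$$\int f\alpha B_n(j)=\frac12\int f_0B_n(j).$$
For the other outcomes, differentiate $\sum_jB_n(j)B_n(i-j)=B_{2n}(i)$. By symmetry,
$$\sum_jB_n(j)\,\partial_\phi B_n(i-j)=\tfrac12\partial_\phi B_{2n}(i).$$
Integrating by parts twice, the mass of $(2n,i)$ is
$$\begin{aligned}
\sum_j\int f(1-\alpha)B_n(j)B_n(i-j)
&=\int\Big(f-\frac{f_0}2\Big)B_{2n}(i)+\frac12\int G\,\partial_\phi B_{2n}(i)\\
&=\int\Big(f-\frac{f_0}2-\frac{G'}2\Big)B_{2n}(i)\\
&=\frac12\int f_0B_{2n}(i).
\end{aligned}$$
Thus the unclipped rule produces exactly $\nu$.

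It remains to bound the effect of clipping. We have $|G'|\le2\rho f_0$, and hence $|G|\le2\rho f_0$. Therefore $\alpha\in[0,1]$ whenever $\rho\le1/20$ and $\rho|\xi|\le1/20$. Moreover,
$$\xi=\frac{q'(\phi)(j-nq)}{q(1-q)},\qquad\text{so}\qquad|\xi|\le\frac{|j-nq|}{H}\le n.$$
Bernstein's inequality gives $|j-nq|\le C\sqrt{n\ell/H}$ with probability at least $1-n^{-3}$, uniformly in $\phi$. On this event $|\xi|\le C\sqrt\ell/\sigma$, so no clipping occurs if $c_2$ is small enough. Off this event, $|\alpha|\le2n$. Clipping therefore changes the law by at most $2n\cdot n^{-3}$ in total variation. ∎

### B. The Game

Set
$$K=\min\big\{\lfloor S/2\rfloor-1,\ \lfloor n/\ell\rfloor\big\},\qquad\lambda=\frac{3n}{2K},\qquad\tau_0=\frac{c_0\sigma}{\ell\sqrt\lambda},$$
where $c_0$ is a small absolute constant, chosen before $C_1$. Since $K\ge cn\kappa^2/\ell$, condition (5) gives
$$\lambda\ge\ell,\qquad K\ge4H,\qquad H\ge C_1,\qquad\tau_0\ge\frac{c\,\sigma\kappa}{\ell^{3/2}},\qquad H\tau_0\sqrt K\ge cC_1^2.\tag{7}$$

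The game has parameters $\phi_1,\dots,\phi_K\in[-1,1]$ and $\tau\in\{-\tau_0,\tau_0\}$. Its states are a hub $h$, a state $z$, and states $u_k,g_k$ for $1\le k\le K$. At $h$, $g_k$, and $z$, only the opponent has a choice, as shown in Table I.

**Table I. States controlled by the opponent**

| State | Action 1 | Action 2 |
|---|---|---|
| $h$ | Reward $0$. Go to $u_k$ with probability $P_k\propto1+\tau\phi_k$. | Reward $1$. Go to a uniformly random $u_k$. |
| $g_k$ | Reward $1$. Fall to $z$ with probability $q(\phi_k)$, and otherwise stay. | Reward $1$. Go to $h$. |
| $z$ | Reward $-1$. Stay. | Reward $1$. Go to $h$. |

At $u_k$, both players choose from $\{1,2\}$. The reward is $1$ if their actions agree and $-1$ otherwise. The joint action $(1,1)$ leads to $g_k$, and the other three lead to $h$. Either player can thus force a return to the hub.

Up to an additive constant, the stage game at $u_k$ has the form
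$$\mathsf M(y)=\begin{pmatrix}1+y&-1\\-1&1\end{pmatrix}.$$
For $|y|\le1$, its value is $\psi(y)=y/(4+y)$, and $4/25\le\psi'(y)\le4/9$.

Suppose that one player uses action 1 with probability $(1-m)/2$. The other player's actions 1 and 2 then give payoffs $\psi(y)-(1+y/2)(m-\psi(y))$ and $m$, respectively. Hence an $\varepsilon$-optimal strategy of either player satisfies
$$|m-\psi(y)|\le2\varepsilon.\tag{8}$$

Put $\vartheta=(1-\gamma^2)/\gamma\le3/H$. Let
$$y_k=y(\phi_k),\qquad y(\phi)=\frac{\phi}{8-\phi/H}.$$
The function $y$ solves $y=1+\gamma((1-q)y-qH)$, and it satisfies $|y|\le1/7$ and $y'\ge1/9$. The function
$$\Gamma(u)=\sum_kP_k\,\psi(\gamma(y_k-u))-\vartheta u$$
changes sign on $[-1/7,1/7]$ and has derivative at most $-1/9$ there. Let $v$ be its root, and put $\psi_k=\psi(\gamma(y_k-v))$. Substitution in the Bellman minimax equation shows that
$$V^*(h)=v,\qquad V^*(u_k)=\gamma v+\psi_k,\qquad V^*(g_k)=y_k,\qquad V^*(z)=-H.$$
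Indeed, the first three values lie in $[-1/7,1/7]$, so action 2 in Table I is never minimizing.

*Lemma 3:* Let $\varepsilon\le1/10$ and $m_k=1-2\pi(1|u_k)$.

1. If $\operatorname{expl}(\pi)\le\varepsilon$, then $|m_k-\psi_k|\le2\varepsilon$ for all $k$, and $\sum_kP_km_k\ge\vartheta(v-\varepsilon)$.
2. If $(\pi,\mu)$ is an equilibrium of $Q$, with $\operatorname{gap}(\pi,\mu)\le\varepsilon$ and $e=\operatorname{fit}(Q)<1$, then
$$\Big|\sum_kP_km_k-\vartheta v\Big|\le\vartheta\varepsilon+4e.$$

*Proof:* The opponent may choose any first action and follow $\mu^*$ afterward. So $\pi(u_k)$ is $\varepsilon$-optimal for $Q^*(u_k,\cdot,\cdot)$, and (8) applies. The opponent may also play 1 at $h$ and 2 at every $u_k$ forever. The return from $h$ is then $\sum_kP_km_k/\vartheta$, which must be at least $v-\varepsilon$. This proves part 1.

For part 2, put $m'_k=1-2\mu(1|u_k)$. In the same way, $|m'_k-\psi_k|\le2\varepsilon$. Since $|\psi_k|\le1/13$, all $m_k$ and $m'_k$ lie in $(-1/2,1/2)$.

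Let the own player choose 2 at every $u_k$. Each two-step cycle from $h$ then pays at least $\gamma\sum_kP_km'_k$ in expectation, because action 2 at $h$ pays more than that. Hence
$$\sum_kP_km'_k\le\vartheta(v+\varepsilon).$$

Finally, write $Q_{ao}=Q(u_k,a,o)$, $p=\pi(1|u_k)$, and $p'=\mu(1|u_k)$. Both strategies are fully mixed, so each makes the other player indifferent. With $Z=Q_{11}-Q_{12}-Q_{21}+Q_{22}$, this says
$$pZ=Q_{22}-Q_{21},\qquad p'Z=Q_{22}-Q_{12}.$$
The three triples on the right lead deterministically to $h$. Both right sides therefore lie in $[2-2e,2+2e]$. It follows that $|p-p'|\le2e$ and $|m_k-m'_k|\le4e$. Together with part 1, this proves the claim. ∎

### C. The Training Opponent

Play starts at $h$, and the own player always chooses uniformly at random. The opponent proceeds in two phases.

*Phase 1:* Draw a Poisson number $N_h$ with mean $\lambda\sum_k(1+\tau\phi_k)$. Play $N_h$ cycles, using action 1 at $h$ and action 2 at $u_k$. Let $I_k$ be the number of visits to $u_k$. Given the parameters, the $I_k$ are independent Poisson variables with means $\lambda(1+\tau\phi_k)$.

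*Phase 2:* Play $16Kn$ rounds of the following form.

1. Use action 2 at $h$ and a uniformly random action at $u_k$.
2. If $g_k$ is reached and action 1 has been used there fewer than $N_k$ times, use it once.
3. If the state is now $z$, use action 1 once.
4. If the state is not $h$, return there with action 2.

The quota $N_k\in\{n,2n\}$ is decided after the first $n$ uses of action 1 at $g_k$. The opponent applies the clipped rule (6) at $\phi_k$, counting falls as successes, with the density
$$f(\phi)\ \propto\ (1+\tau\phi)^{I_k}e^{-\lambda\tau\phi}.\tag{9}$$
Let $F_k$ be the number of falls in the first $N_k$ entries of that tape.

Write $\mathbb P_+$ and $\mathbb P_-$ for the laws of the experiment with $\tau=\tau_0$ and $\tau=-\tau_0$, when the $\phi_k$ are independent and uniform on $[-1,1]$.

*Lemma 4:* The following statements hold.

1. Under either law, $(I_k,N_k,F_k)_{k\le K}$ is within total variation distance $3/n$ of one common law. In that law, the $I_k$ are i.i.d. with variance at most $2\lambda$ and are independent of $(N_k,F_k)_{k\le K}$.
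2. The laws of $\mathcal D$ under $\mathbb P_+$ and $\mathbb P_-$ are within total variation distance $0.01$.
3. Under either law, with probability at least $0.99$, the memory is $n$-covering and $|\mathcal D|\le100Kn$.

*Proof:* The pairs $(\phi_k,I_k)$ are i.i.d. By the symmetry of the uniform distribution, the law of $I_k$ does not depend on the sign of $\tau$. Its variance is $\lambda+\lambda^2\tau_0^2/3\le2\lambda$. Given $I_k$, the parameter $\phi_k$ has density (9).

Since $\lambda\ge\ell$ and $\lambda\tau_0\le\sqrt\lambda$, we have $|I_k-\lambda|\le C\sqrt{\lambda\ell}$ with probability at least $1-n^{-3}$. On this event, for every $\phi$,
$$|I_k\log(1+\tau\phi)-\lambda\tau\phi|\le|I_k-\lambda|\tau_0+I_k\tau_0^2\le Cc_0\sigma/\sqrt\ell.$$
For small $c_0$, Lemma 2 applies. The conditional law of $(N_k,F_k)$ given $I_k$ is then within $2n^{-2}$ of $\nu$. Summing the errors over the $K\le n$ independent coordinates proves part 1.

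Consider the own player's coin flips in Phase 1, together with the indices $k$ and the joint actions at $u_k$ in Phase 2. These auxiliary variables can be drawn independently of everything in part 1, with a law that does not depend on $\tau$. By a Chernoff bound, every triple at every $u_k$ is played at least $3n$ times in Phase 2, except with probability $4Ke^{-n/8}$.

On that event, all quotas are filled. Action 2 at $g_k$ is used once per entry into $g_k$, except after the $F_k$ falls. Each action at $z$ is used $\sum_kF_k$ times. The multiset $\mathcal D$ is therefore a fixed function of the auxiliary variables and $(I_k,N_k,F_k)_k$. Since $n\ge C_1^3$, part 2 follows.

On the same event, action 2 at each $g_k$ is used at least $3n-2n=n$ times. The first $n$ entries of the $K$ tapes contain at least $3n$ falls in expectation, because $K\ge4H$. Hence $\sum_kF_k\ge n$ and $n\le N_h\le2n$, except with probability $e^{-cn}$. A round has at most five steps, which proves part 3. ∎

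There is no conflict with the sufficiency of transition counts for a known sampling rule. Here the rule is unknown and depends on the game, so it is not ignorable in the sense of Rubin [17].

### D. Lower Bound for All Replay Learners

*Theorem 3:* Assume (5). For every replay learner, there are a game and an opponent with the following properties. The game has at most $S$ states and at most two actions per player in each state. When the own player acts uniformly along a single trajectory, with probability at least $1/3$ the memory is $n$-covering, has size at most $50Sn$, and yields
$$\operatorname{gap}(\pi,\mu)+H\operatorname{fit}(Q)\ \ge\ c\min\Big\{1,\ \frac{H\sigma\kappa}{\ell^{3/2}}\Big\}.\tag{10}$$
On the same event,
$$\operatorname{res}(Q)\ \ge\ \frac c3\min\Big\{\frac1H,\ \frac{\sigma\kappa}{\ell^{3/2}}\Big\}.\tag{11}$$

*Proof:* We show that an accurate output reveals the sign of $\tau$. Bars, $\operatorname{var}$, and $\operatorname{cov}$ refer to uniform averages over $k$.

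Let $v_0\in[-1/7,1/7]$ solve $\mathbb E\,\psi(\gamma(y(\phi)-v_0))=\vartheta v_0$ for uniform $\phi$. This number is deterministic and does not depend on $\tau$. We have $\sum_k|P_k-1/K|\le4\tau_0$ and $\Gamma'\le-1/9$. Chebyshev's inequality therefore shows that, with probability at least $0.99$ under either law,
$$\operatorname{var}(\phi)\ge\tfrac14,\qquad|v-v_0|\le9|\Gamma(v_0)|\le C\big(\tau_0+K^{-1/2}\big).\tag{12}$$

For fixed $v$, the map $\phi\mapsto\psi(\gamma(y(\phi)-v))$ has slope at least $\frac4{25}\cdot\frac34\cdot\frac19=\frac1{75}$. On (12), this gives $\operatorname{cov}(\phi,\psi)\ge1/300$. If also $\operatorname{expl}(\pi)\le1/2400$, then Lemma 3 gives $\operatorname{cov}(\phi,m)\ge1/400$. Consequently,
$$\sum_kP_km_k=\bar m+\tau\chi,\qquad\chi=\frac{\operatorname{cov}(\phi,m)}{1+\tau\bar\phi}\ge\frac1{800}.\tag{13}$$

Let $E$ be the event that
$$\operatorname{gap}(\pi,\mu)+H\operatorname{fit}(Q)\le10^{-4}\min\{1,H\tau_0\}.$$
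On the intersection of $E$ and (12), Lemma 3 and (13) give
$$|\bar m+\tau\chi-\vartheta v_0|\le4\cdot10^{-4}\tau_0+\frac CH\big(\tau_0+K^{-1/2}\big)<\frac{\tau_0}{800}.$$
The last inequality follows from (7) when $C_1$ is large. Thus the statistic $T=\vartheta v_0-\bar m$ has the same sign as $\tau$.

Now $T$ is a function of $\mathcal D$ and the learner's independent randomness. By Lemma 4,
$$\mathbb P_+(E)+\mathbb P_-(E)\le\mathbb P_+(T>0)+\mathbb P_-(T<0)+0.02\le1.03.$$
For one of the signs, $E$ therefore has probability at most $0.515$. For that sign, with probability at least $0.47$, the event $E$ fails while the memory is $n$-covering and has size at most $100Kn\le50Sn$.

Some fixed vector $(\phi_1,\dots,\phi_K)$ attains at least this probability. It determines the game and the opponent, and (7) gives (10). Finally, (1) and $\operatorname{fit}(Q)\le\operatorname{res}(Q)$ bound the left side of (10) by $3H\operatorname{res}(Q)$. This gives (11). ∎

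### E. Pessimistic and Optimistic Backups

Methods such as [10] compute a separate corrected table for each player. The same opponent defeats corrections of the type in Definition 3.

*Theorem 4:* Fix a backup of width $\beta$, and put $\Lambda=\beta+\ell$. Assume $n\ge C\Lambda^2H^3$ and $H\kappa\ge C\Lambda\ell^{3/2}$ for a sufficiently large $C$. There are a game and an opponent as in Theorem 3 such that, with probability at least $1/2$, the memory is $n$-covering, has size at most $50Sn$, and every minimax policy $\hat\pi$ of the solution of (2) satisfies
$$\operatorname{expl}(\hat\pi)\ge c\min\Big\{1,\ \frac{H\sigma\kappa}{\ell^{3/2}}\Big\}.$$

*Proof:* Work under $\mathbb P_-$. Intersect (12), the event in part 3 of Lemma 4, and the event of Theorem 1 with $M=100Kn$ and $\delta=0.01$. On this intersection,
$$\|\hat V-V^*\|_\infty\le C\Lambda\sigma\le1/20.$$
Action 2 in Table I is then not minimizing for $\hat Q$. So $\hat V(z)$ and $\hat V(g_k)$ are the unique solutions of their equations (2) for action 1, and these equations involve only $(N_j,F_j)_{j\le K}$. Hence $\hat V(g_k)=\hat y_k$, where $\hat y_k$ is a function of $(N_j,F_j)_j$ that we may take to have values in $[-1/2,1/2]$.

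Put $Y_k=\gamma(\hat y_k-\hat V(h))$. The matrix $\hat Q(u_k,\cdot,\cdot)$ is entrywise within $\beta H/n$ of $\gamma\hat V(h)+\mathsf M(Y_k)$. By (8), the numbers $m_k=1-2\hat\pi(1|u_k)$ satisfy
$$m_k=\psi(Y_k)+O(\beta H/n),$$
and also $\hat V(u_k)=\gamma\hat V(h)+\psi(Y_k)+O(\beta H/n)$. Equation (2) at the hub now gives
$$\frac1{N_h}\sum_kI_k\psi(Y_k)=\vartheta\hat V(h)+O(\beta/\sqrt n).\tag{14}$$

We next replace the weights $I_k/N_h$ by $1/K$. For $|u|\le1/2$, define
$$\Delta(u)=\sum_k(I_k-\bar I)\,\psi(\gamma(\hat y_k-u)).$$
Under the common law of Lemma 4, both $\Delta(u)$ and $\Delta'(u)$ have mean zero and variance at most $2\lambda K=3n$. Since $\sup_u|\Delta(u)|\le|\Delta(0)|+\int|\Delta'|$, Markov's inequality gives $\sup_u|\Delta(u)|\le C\sqrt n$ with $\mathbb P_-$-probability at least $0.98$.

Take $u=\hat V(h)$, and use $N_h\ge n$ in (14). We obtain
$$\bar m=\vartheta\hat V(h)+O(\Lambda/\sqrt n)=\vartheta v+O(\Lambda\sigma/H).$$
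If $\varepsilon=\operatorname{expl}(\hat\pi)\le1/2400$, then Lemma 3 and (13) imply
$$\vartheta(v-\varepsilon)\le\bar m-\frac{\tau_0}{800}.$$
Hence $\varepsilon\ge cH\tau_0-C\Lambda\sigma$. By (7) and the assumption on $H\kappa$, this is at least $cH\sigma\kappa/\ell^{3/2}$. The events used have joint probability above $1/2$, so some fixed parameter vector proves the theorem. ∎

## V. Sample Complexity

Consider games with at most $S\ge4$ states and at most $A\ge2$ actions per player in each state. For a given loss, define the *sample complexity* as the least $n$ for which some learner satisfies
$$\mathbb P\big(\mathcal D\text{ is }n\text{-covering},\ |\mathcal D|\le50SA^2n,\ \text{loss}>\varepsilon\big)\le1/4$$
for every such game and every collection process.

*Corollary 1:* There is an absolute constant $c>0$ such that Table II gives the sample complexities, up to factors polylogarithmic in $S$, $A$, $H$, and $1/\varepsilon$.

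**Table II. Necessary and sufficient samples per triple**

| Loss | Ordered learners | Replay learners |
|---|---|---|
| Nash gap, consistent tables, $\varepsilon\le c$ | $\dfrac{H^3}{\varepsilon^2}$ | $\dfrac{H^3}{\varepsilon^2}+\min\Big\{\dfrac{H^{5/2}\sqrt S}{\varepsilon},\dfrac{H^5}{\varepsilon^2}\Big\}$ |
| Bellman residual, arbitrary tables, $\varepsilon\le c/H$ | $\dfrac{H^2}{\varepsilon^2}$ | $\dfrac{H^2}{\varepsilon^2}+\min\Big\{\dfrac{H^{3/2}\sqrt S}{\varepsilon},\dfrac{H^3}{\varepsilon^2}\Big\}$ |

*Proof:* The upper bounds are Theorem 2 and Theorem 1 with $\beta=0$.

The ordered lower bounds follow from classical two-point arguments with exactly $n$ samples per triple, as in [6]. For the gap, let the own player choose between two states of the type $g_k$, with action 2 removed there and at $z$. Their fall probabilities are $1/(H-1)$ and $(1+16\varepsilon/H)/(H-1)$, in unknown order. The two choices differ in value by at least $4\varepsilon$, so an $\varepsilon$-optimal policy identifies the order. One sample carries Kullback–Leibler divergence $O(\varepsilon^2/H^3)$, so $n=\Omega(H^3/\varepsilon^2)$.

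For the residual, let a state lead with probability $p$ to an absorbing state of reward $1$, and otherwise to one of reward $-1$. A table with residual at most $\varepsilon$ determines $p$ within $O(\varepsilon/H)$, so $n=\Omega(H^2/\varepsilon^2)$.

These bounds also apply to replay learners, so we may assume that $n$ satisfies the relevant one. For small $c$, this implies $n\ge H^3$. Now
$$H\sigma\kappa=\min\big\{H^{5/2}\sqrt S/n,\ H^{5/2}/\sqrt n\big\}.$$
Suppose that $n$ is below the minimum in the first row by a sufficiently large polylogarithmic factor. Then $H\sigma\kappa\ge C\varepsilon\ell^{3/2}$, with $C$ as large as needed. Since $\sigma=O(\varepsilon)$, condition (5) holds, and (10) shows that every consistent replay learner fails.

In the second row, the same reasoning gives $\sigma\kappa\ge C\varepsilon\ell^{3/2}$ and $\sigma=O(\varepsilon\sqrt H)$. Again (5) holds, and (11) applies. ∎

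In particular, when $S\ge H^5/\varepsilon^2$, losing the order multiplies the cost of an equilibrium by $H^2$ within the consistent class. The plain empirical minimax table attains both replay rates. No other network, target, or reweighting of the unordered memory improves them by more than logarithms.

## VI. Conclusion

Against an informed adaptive opponent, a replay memory can contain plenty of genuine samples of every transition and still lack information that the original sequence contained. We determined the resulting cost, up to logarithms, for solving the Bellman minimax equation and for learning an equilibrium from one consistent Q table. We also showed that Bernstein-type backups do not remove it. Retaining which samples came first does.

Two limitations remain. The opponent in our lower bounds knows the game, and we do not claim that the training partner of [5] causes the same loss. Also, Theorem 3 reads both policies from one table, while Theorem 4 treats corrections applied separately at each triple. Whether an unrestricted method can learn each player's policy from an unordered memory with about $H^3/\varepsilon^2$ samples per triple remains open.
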